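\documentclass[11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}_{\mathrm{causal}}}
\newcommand{\RGP}{\mathcal{R}_{\mathrm{GP}}}
\newcommand{\Rnest}{\mathcal{R}_{\mathrm{nest}}}
\newcommand{\RM}{\mathcal{R}_{\mathrm{M}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Fixed Gaps for State-Dependent Broadcast Channels\\
with Receiver Side-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete memoryless broadcast channels with an i.i.d.\ state $W$ known noncausally at the encoder, in which each receiver knows every message except its own. For two users, Nagananda, Murthy and Kishore gave inner and outer bounds that differ by the entropy of an auxiliary random variable, and called this a fixed gap. We replace that term by a multiple of $H(W)$ and find the smallest multiple that is valid for all channels. Their inner bound is always within $H(W)/3$ per user of the capacity region, and an inner bound with two nested auxiliary random variables is always within $H(W)/4$. Neither constant can be reduced. The constant $1/4$ remains optimal for the best known inner bound, which uses Marton coding, and for its extension to any fixed number of letters, even on deterministic channels. We determine both optimal constants for every number $K$ of receivers; they behave as $1-1/\sqrt K$ and $1-\sqrt{2/K}$. The second constant also gives the worst-case loss from knowing the state only causally, up to a term logarithmic in $H(W)$ for fixed $K$.
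\end{abstract}

\section{Introduction}\label{sec:intro}
Channels with state information at the encoder were introduced by Shannon \cite{Shannon}, who treated causal knowledge. Gel'fand and Pinsker (GP) \cite{GP} found the capacity under noncausal knowledge. With two receivers the noncausal problem is much harder, even when both want the same message. The direct extension of the GP formula is achievable \cite{MDT}, and it can be improved by superposition and Marton coding \cite{NEC,PS}. Exact or approximate capacities are known for particular additive channels \cite{KELW,RS}.

A closely related model is the broadcast channel (BC) in which each receiver already knows the messages meant for the others, as in the downlink of two-way relaying. Its capacity region is known when there is no state \cite{Tuncel,KS}. With a noncausal state $W$, it is the $\mathrm{Class~II}$ channel of Nagananda, Murthy and Kishore \cite{NMK}, also studied in \cite{OS,AOJ}. In \cite[Theorems 3.4 and 3.5]{NMK}, the rates $R_t\le I(U;Y_t)-I(U;W)$ are shown to be achievable, and an outer bound is obtained by adding $H(U)$ to each right side. The term $H(U)$ is presented as a gap that does not depend on the channel law. However, no bound on $H(U)$ is given, and appending independent bits to $U$ increases it without changing the other terms. A gap of $H(W)$, which does not depend on the channel law, follows by revealing the state to the receivers (cf.\ \cite{Jafar}). To our knowledge, no smaller multiple of $H(W)$ has been shown to be valid for all channels.

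\subsection{Main contributions}
We determine how far a gap of this form can be reduced. All results concern $\mathrm{Class~II}$ channels with finite alphabets and $K\ge2$ receivers.
\begin{enumerate}
\item \emph{One auxiliary random variable.} The inner bound of \cite{NMK} is within $\alpha_KH(W)$ per user of the capacity region, for an explicit constant $\alpha_K$ with $\alpha_2=1/3$. A family of channels with a binary state shows that no smaller constant is valid.

\item \emph{Several auxiliary random variables.} An inner bound with $K$ nested auxiliaries is within $\gamma_KH(W)$, where $\gamma_2=1/4$. A family of deterministic channels shows that no smaller constant is valid. This remains true for sequential superposition and binning with any fixed number of layers and letters, a class that includes the bounds of \cite{NEC,PS,AOJ}.

\item \emph{The cost of causality.} Among channels with $H(W)\le h$, the supremum of the gap between the causal and noncausal capacity regions is $\gamma_Kh+O(\log h)$, for fixed $K$ and $h\to\infty$.
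\end{enumerate}

Section~\ref{sec:model} gives the model. Section~\ref{sec:results} states the results and compares them with earlier work. Sections~\ref{sec:ach}, \ref{sec:conv} and \ref{sec:tight} prove the achievability, converse and optimality theorems, and Section~\ref{sec:concl} concludes. Two combinatorial lemmas are proved in the appendices.

\section{System model and notation}\label{sec:model}
All alphabets are finite and logarithms are to base $2$. We write $h_2$ for the binary entropy function, $[K]=\{1,\dots,K\}$ and $\one=(1,\dots,1)$. For sequences of random variables (RVs), $W^n=(W_1,\dots,W_n)$ and $W_{n+1}^N=(W_{n+1},\dots,W_N)$. For an index set $A$ we put $Y_A=(Y_t)_{t\in A}$, and for a real vector $\lambda$ we put $\lambda(A)=\sum_{t\in A}\lambda_t$.

A channel consists of a law $p(w)$ for the i.i.d.\ state and a memoryless transition law $p(y_1,\dots,y_K|x,w)$, with $K\ge2$. It is \emph{deterministic} if each $Y_t$ is a function of $(X,W)$. A code of length $N$ has independent uniform messages $M=(M_1,\dots,M_K)$ of rates $R=(R_1,\dots,R_K)$ and an encoder $X^N=f(M,W^N)$. Receiver $t$ estimates $M_t$ from $Y_t^N$ and $(M_s)_{s\ne t}$. A rate vector is achievable if the error probabilities of all receivers can be made to vanish, and the capacity region $\cC$ is the closure of the set of achievable vectors. The region $\Cc$ is defined in the same way, with $X_n$ restricted to be a function of $(M,W^n)$.

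We extend all regions downward in $\mathbb R^K$, so that a region containing $R$ also contains every $R'\le R$. The \emph{gap} of an inner bound $\cR$ is
\[
\gap(\cR)=\inf\{\Delta\ge0:\ \cC\subseteq\cR+\Delta\one\}.
\]
The \emph{$k$-letter extension} $\cR^{(k)}$ is obtained by evaluating $\cR$ on $k$ parallel uses of the channel and dividing by $k$. Auxiliary RVs are always conditionally independent of the outputs given $(X,W)$.

The following lemma combines Shannon's strategies \cite{Shannon} with the result of \cite{Tuncel,KS}. We recall its proof in Section~\ref{subsec:causal}.

\begin{lemma}\label{lem:causal}
$\Cc$ is the closure of the set of $R$ satisfying $R_t\le I(Z;Y_t)$, $t\in[K]$, for some $Z$ independent of $W$ and some function $X=x(Z,W)$.
\end{lemma}

\section{Main results}\label{sec:results}

\subsection{Inner bounds}
Let $\RGP$ be the closure of the set of $R$ such that, for some $p(u,x|w)$,
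\begin{equation}\label{eq:GP}
R_t\le I(U;Y_t)-I(U;W),\qquad t\in[K].
\end{equation}
For $K=2$ this is the inner bound of \cite{NMK}. It is convex, because a time-sharing RV can be included in $U$.

Let $\Rnest$ be the closed convex hull of the set of $R$ such that, for some permutation $\pi$ of $[K]$ and some $p(v_1,\dots,v_K,x|w)$,
\begin{equation}\label{eq:nest}
R_{\pi(j)}\le I(V^j;Y_{\pi(j)})-I(V^j;W),\qquad j\in[K].
\end{equation}

Both are instances of sequential superposition and binning. An \emph{$L$-layer scheme} consists of a law $p(v_1,\dots,v_L,x|w)$, sets $P_j\subseteq[j-1]$, and sets $D_t\subseteq[L]$ such that $P_j\subseteq D_t$ whenever $j\in D_t$. Layer $j$ is superimposed on the layers in $P_j$, and receiver $t$ uses the layers in $D_t$. The binning rates and the message rates of the scheme are
\begin{equation}\label{eq:layer}
b_j=I(V_j;W,V^{j-1}|V_{P_j}),\qquad
\rho_t=I(V_{D_t};Y_t)-\sum_{j\in D_t}b_j .
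\end{equation}
Let $\cR_L$ be the closed convex hull of the set of $R$ with $R\le\rho$ for some $L$-layer scheme.

\begin{theorem}\label{thm:ach}
For every $L$-layer scheme there are $Z$ independent of $W$ and $X=x(Z,W)$ such that
\begin{equation}\label{eq:nearcausal}
I(Z;Y_t)\ge\rho_t-\sum_{j\in D_t}[\log(b_j+1)+4],\qquad t\in[K].
\end{equation}
Moreover, $\cR_L\subseteq\cC$ for every $L$.
\end{theorem}
The proof is in Section~\ref{subsec:ach}. In particular, $\Cc\subseteq\RGP\subseteq\Rnest\subseteq\cR_K\subseteq\cC$.

For $K=2$, let $\RM$ be the closed convex hull of the set of $R$ such that, for some $p(u_0,u_1,u_2,x|w)$,
\begin{equation}\label{eq:M}
R_1\le I_1,\qquad R_2\le I_2,\qquad R_1+R_2\le I_1+I_2-I(U_1;U_2|U_0,W),
\end{equation}
where $I_t=I(U_0,U_t;Y_t)-I(U_0,U_t;W)$. Setting $R_1=R_2$ in \eqref{eq:M} gives the common-message bound of \cite{NEC,PS}, and $\RM$ contains the region of \cite[Theorem 2]{AOJ} for our message structure. One corner of \eqref{eq:M} is given by \eqref{eq:layer} with $V^3=(U_0,U_1,U_2)$, $P_2=P_3=\{1\}$ and $D_t=\{1,t+1\}$, and the other corner is symmetric. Taking $U_1$ or $U_2$ constant gives \eqref{eq:nest}. Hence $\Rnest\subseteq\RM\subseteq\cR_3$. The corners of the $K$-receiver bound of \cite[Theorem 2.6]{PS} are likewise given by $(K+1)$-layer schemes.

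\subsection{Outer bounds}
Throughout, $a=\lfloor\sqrt K\rfloor$, and $m$ is the least positive integer with $m(m+1)\ge2K$. Define
\begin{equation}\label{eq:const}
\alpha_K=1-\frac{K+a(a+1)}{K(2a+1)},\qquad
\gamma_K=1-\frac1m-\frac{m-1}{2K}.
\end{equation}
As $K\to\infty$, $1-\alpha_K\sim1/\sqrt K$ and $1-\gamma_K\sim\sqrt{2/K}$. The first values are
\[
\begin{array}{c|ccccc}
K&2&3&4&5&6\\ \hline
\alpha_K&1/3&4/9&1/2&14/25&3/5\\
\gamma_K&1/4&1/3&5/12&7/15&1/2
\end{array}
\]

\begin{theorem}\label{thm:outer}
For every channel with $K$ receivers,
\[
\cC\subseteq\RGP+\alpha_KH(W)\one
\qquad\text{and}\qquad
\cC\subseteq\Rnest+\gamma_KH(W)\one .
\]
\end{theorem}
The proof is in Section~\ref{sec:conv}. For $K=2$, the first inclusion says that, up to closure, $H(U)$ can be replaced by $H(W)/3$ in the outer bound of \cite{NMK}.

\subsection{Optimality of the gaps}

\begin{theorem}\label{thm:binary}
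For every $K\ge2$ and $\delta>0$ there is a channel with a nonconstant binary state for which $\gap(\RGP)\ge(\alpha_K-\delta)H(W)$.
\end{theorem}
The channel is constructed in Section~\ref{subsec:binary}.

\begin{theorem}\label{thm:det}
For every $K\ge2$ there is a constant $c_K$ with the following property. For all integers $k\ge1$ and $r\ge\log K$, there is a deterministic channel with a uniform state of entropy $H(W)=mr$ such that, for every $L\ge1$,
\[
\gap\big(\cR_L^{(k)}\big)\ge\gamma_KH(W)-c_KL\log\big(kH(W)\big).
\]
\end{theorem}
The channel is constructed in Section~\ref{subsec:det}. Together, these theorems give the exact worst cases.

\begin{corollary}\label{cor:exact}
Fix $K\ge2$.
\begin{enumerate}
\item[(i)] The supremum of $\gap(\cR)/H(W)$ over channels with $H(W)>0$ equals $\alpha_K$ for $\cR=\RGP$. It equals $\gamma_K$ for $\cR=\Rnest$, and for $\cR=\cR_L^{(k)}$ with any fixed $L\ge K$ and $k\ge1$. For $K=2$ it equals $1/4$ for $\cR=\RM^{(k)}$ with any fixed $k\ge1$.
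\item[(ii)] For $\cR=\Cc$ and for $\cR=\RGP$, the supremum of $\gap(\cR)$ over channels with $H(W)\le h$ is $\gamma_Kh+O(\log h)$ as $h\to\infty$.
\end{enumerate}
\end{corollary}
The proof is in Section~\ref{subsec:cor}.

\subsection{Discussion}
The constant $1/4$ has a short explanation. For a given code, let $\ell_1$, $\ell_2$ and $\ell_{12}$ be the rates at which $Y_1^N$, $Y_2^N$ and the pair reveal the state when the messages are known. The code pays a rate penalty $\ell_t$ at receiver $t$. We show that a nested single-letter scheme can charge either receiver its own penalty and the other receiver $\ell_{12}$. So it loses either $\Delta_1=\ell_{12}-\ell_1$ at receiver $1$ or $\Delta_2=\ell_{12}-\ell_2$ at receiver $2$. We may assume $\ell_{12}\le\ell_1+\ell_2$, so that $\Delta_1+\Delta_2\le\ell_{12}\le H(W)$. Time sharing then loses $\Delta_1\Delta_2/(\Delta_1+\Delta_2)\le H(W)/4$ at each receiver.

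The two examples lie in different regimes. The state in Theorem~\ref{thm:binary} is a rare defect, so $H(W)$ is small. By Corollary~\ref{cor:exact}(ii), for $K=2$ the ratio $1/3$ cannot be approached with $H(W)\to\infty$. In Theorem~\ref{thm:det}, $H(W)$ is large, and the gap of $\RM$ is an unbounded number of bits. Those channels are found by the probabilistic method and have very large input and output alphabets.

The results also hold for the capacity of a single common message, that is, for the compound channel of \cite{MDT,NEC,PS}. The converse uses reliability only through $NR_t\le I(M;Y_t^N)+o(N)$, the codes of Lemma~\ref{lem:causal} can carry a common message at rate $\min_tI(Z;Y_t)$, and both examples exhibit their gap at equal rates.

Receiver side-information is essential. Without it, a gap proportional to $H(W)$ for Marton coding would make Marton's region the capacity region of every BC without state. Huang, Liu and Liu \cite{HLL} have shown that it is not.

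\subsection{Relation to past work}
The region $\RGP$ is known to be optimal when one of two receivers knows the state \cite{OS}. Nair, El Gamal and Chia \cite{NEC} showed that it is not optimal in general, by an example with $H(W)=1$ and a gap of about $0.09$. For $K=2$ our binary-state example also uses a point of $\RM$. Thus the supremum of the advantage of their scheme over \eqref{eq:GP}, measured in units of $H(W)$, is exactly $1/3$. The constant-gap results of \cite{RS} concern additive Gaussian channels, whereas Theorem~\ref{thm:outer} holds for every finite channel.

Nested auxiliaries, and a converse that groups outputs together, were used by Piantanida and Shamai \cite[Theorem 2.8]{PS} for degraded components. We apply the GP identification \cite{GP} to groups of outputs of an arbitrary channel, bound the resulting loss, and optimize over the groups and their order. Theorem~\ref{thm:ach} follows the method of Li and El Gamal \cite{LEG}, who used it for the GP channel and for multiple descriptions. The first example is a variant of the memory with stuck cells \cite{KT}. The second uses sets that meet every low-dimensional subspace in few points, an idea due to Pudl\'ak and R\"odl \cite{PR}; random sets of this kind were used in \cite{Guruswami}.

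\section{Proofs of achievability theorems}\label{sec:ach}

\subsection{Proof of Lemma~\ref{lem:causal}}\label{subsec:causal}
Draw an i.i.d.\ codeword $Z^N$ for every message tuple, and send $x(Z_n,W_n)$ at time $n$. Receiver $t$ sees the memoryless channel $p(y_t|z)$ and has $2^{NR_t}$ candidate codewords, so $R_t<I(Z;Y_t)$ suffices.

Conversely, for a causal code let $Z_n=(M,W^{n-1})$. Then $Z_n$ is independent of $W_n$, the input $X_n$ is a function of $(Z_n,W_n)$, and $Y_t^{n-1}\to Z_n\to Y_{t,n}$ is a Markov chain. Fano's inequality gives $NR_t-o(N)\le I(M;Y_t^N)\le\sum_nI(Z_n;Y_{t,n})$. It remains to include a uniform time index in $Z$.

\subsection{Proof of Theorem~\ref{thm:ach}}\label{subsec:ach}
We use the conditional strong functional representation lemma \cite[Theorem 1 and (2)]{LEG}.

\begin{lemma}[Li and El Gamal]\label{lem:sfrl}
Let $A,B,C$ be finite RVs and $b=I(A;B|C)$. One can represent $B$ as a function of $(Z,A,C)$, where $Z$ is finite and independent of $(A,C)$, and $H(B|Z,C)\le b+\log(b+1)+4$.
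\end{lemma}

Apply the lemma with $B=V_j$, $A=(W,V^{j-1})$ and $C=V_{P_j}$ to get $V_j=f_j(Z_j,W,V^{j-1})$. Apply it once more to get $X=f_0(Z_0,W,V^L)$. Take $W,Z_0,\dots,Z_L$ independent, and define $V_1,\dots,V_L,X$ recursively by these functions. This reproduces the law of the scheme, as well as the law of $(Z_j,W,V^j)$ given by the lemma for each $j$. With $Z=(Z_0,\dots,Z_L)$,
\[
I(Z;Y_t)\ \ge\ I(V_{D_t};Y_t)-H(V_{D_t}|Z)\ \ge\ I(V_{D_t};Y_t)-\sum_{j\in D_t}H(V_j|Z_j,V_{P_j}).
\]
The second step uses the chain rule and $P_j\subseteq D_t\cap[j-1]$. This proves \eqref{eq:nearcausal}.

Now apply \eqref{eq:nearcausal} and Lemma~\ref{lem:causal} to $k$ independent copies of the scheme. A causal code for $k$ parallel uses is a noncausal code for the original channel. Hence the vector with entries $\rho_t-k^{-1}\sum_{j\in D_t}[\log(kb_j+1)+4]$ lies in $\cC$. Letting $k\to\infty$ and time sharing gives $\cR_L\subseteq\cC$.

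\section{Proof of the converse theorem}\label{sec:conv}
The proof of Theorem~\ref{thm:outer} has two parts. We first extract from a code one auxiliary RV for each set of receivers, and then choose among these sets.

\subsection{Auxiliary random variables}
All the regions depend only on the marginals $p(y_t|x,w)$. We may therefore assume that the outputs are conditionally independent given $(X,W)$. Write $h=H(W)$. Let $R$ be achievable, take a code of length $N$, and define
\[
\ell(A)=\frac1NI(W^N;Y_A^N|M),\qquad A\subseteq[K].
\]
Clearly $\ell(A)\le h$. Write $\ell(\{t\})=h\xi_t$ with $\xi_t\in[0,1]$. The input is a function of $(M,W^N)$, so the sequences $Y_t^N$ are conditionally independent given $(M,W^N)$. Hence $N\ell(A)=H(Y_A^N|M)-\sum_{t\in A}H(Y_t^N|M,W^N)\le N\sum_{t\in A}\ell(\{t\})$, and so
\begin{equation}\label{eq:subadd}
\ell(A)\le h\min\{1,\xi(A)\}.
\end{equation}

Let $T$ be uniform on $[N]$ and independent of everything else. Put $(X,W,Y_t)=(X_T,W_T,Y_{t,T})$ and $J_t=I(X,W;Y_t)$. By Fano's inequality and memorylessness, with $\delta_N\to0$,
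\begin{equation}\label{eq:fano}
R_t-\delta_N\le\frac1NI(M;Y_t^N)=\frac1NI(M,W^N;Y_t^N)-h\xi_t\le J_t-h\xi_t .
\end{equation}

Define $U_A=(T,M,W_{T+1}^N,Y_A^{T-1})$. If $A\subseteq B$, then $U_A$ is a function of $U_B$. Also, $U_{[K]}\to(X,W)\to Y_{[K]}$ is a Markov chain. We have
\begin{align*}
NI(U_A;W)&\stackrel{(a)}{=}\sum_nI(Y_A^{n-1};W_n|M,W_{n+1}^N)
\stackrel{(b)}{=}\sum_nI(W_{n+1}^N;Y_{A,n}|M,Y_A^{n-1}),\\
NI(X,W;Y_A|U_A)&\stackrel{(c)}{=}\sum_nI(W^n;Y_{A,n}|M,W_{n+1}^N,Y_A^{n-1}).
\end{align*}
Here $(a)$ holds because $W_n$ is independent of $(M,W_{n+1}^N)$, $(b)$ is Csisz\'ar's sum identity, and $(c)$ holds because $H(Y_{A,n}|M,W^N,Y_A^{n-1})=H(Y_{A,n}|X_n,W_n)$. Adding the two lines and using the chain rule gives
\[
I(U_A;W)+I(X,W;Y_A|U_A)=\ell(A).
\]
By the Markov chain, $I(U_A;Y_t)=J_t-I(X,W;Y_t|U_A)$. Therefore
\begin{equation}\label{eq:key}
I(U_A;Y_t)-I(U_A;W)\ge J_t-\ell(A)\qquad\text{for all }t\in A.
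\end{equation}

\subsection{Proof of Theorem~\ref{thm:outer}}
The constants \eqref{eq:const} come from the following lemma, which is proved in Appendix~\ref{app:weights}. We write $z^+=\max\{z,0\}$.

\begin{lemma}\label{lem:weights}
Let $\lambda$ be a probability vector on $[K]$, and let $\xi\in[0,1]^K$.
\begin{enumerate}
\item[(i)] Some $A\subseteq[K]$ satisfies $\lambda\cdot\xi+\lambda(A)(1-\xi(A))\ge1-\alpha_K$.
\item[(ii)] Some permutation $\pi$ satisfies $\lambda\cdot\xi+\sum_j\lambda_{\pi(j)}(1-\xi_{\pi(1)}-\dots-\xi_{\pi(j)})^+\ge1-\gamma_K$.
\end{enumerate}
\end{lemma}

Fix a probability vector $\lambda$, and take $A$ from part (i). By Lemma~\ref{lem:sfrl}, we can make $X$ a function of $(Z,U_A,W)$, with $Z$ independent of $(U_A,W)$. Let $U=(U_A,Z)$ and $\rho_t=I(U;Y_t)-I(U;W)$, so that $\rho\in\RGP$. Since $I(U;W)=I(U_A;W)$, \eqref{eq:subadd} and \eqref{eq:key} give $\rho_t\ge J_t-h\xi(A)$ for $t\in A$. Since $X$ is a function of $(U,W)$, we also have $\rho_t=J_t-I(W;U,Y_t)\ge J_t-h$ for every $t$. With \eqref{eq:fano},
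\[
\lambda\cdot\rho\ \ge\ \lambda\cdot R-\delta_N-h+h\big[\lambda\cdot\xi+\lambda(A)(1-\xi(A))\big]\ \ge\ \lambda\cdot R-\delta_N-\alpha_Kh .
\]

Next take $\pi$ from part (ii). Let $A_j=\{\pi(1),\dots,\pi(j)\}$ and $V_j=U_{A_j}$, and note that $V_j$ determines $V^j$. The right sides of \eqref{eq:nest} form a vector $\rho'\in\Rnest$. By \eqref{eq:subadd} and \eqref{eq:key}, $\rho'_{\pi(j)}\ge J_{\pi(j)}-h+h(1-\xi(A_j))^+$. With \eqref{eq:fano}, this gives $\lambda\cdot\rho'\ge\lambda\cdot R-\delta_N-\gamma_Kh$.

Let $N\to\infty$. The regions $\RGP$ and $\Rnest$ are closed, convex and downward closed, so each is an intersection of half-spaces whose normals are probability vectors. Since $\lambda$ was arbitrary, $R-\alpha_Kh\one\in\RGP$ and $R-\gamma_Kh\one\in\Rnest$. This proves Theorem~\ref{thm:outer}.

\section{Proofs of optimality theorems}\label{sec:tight}
In both examples we find a number $R^*$ with $R^*\one\in\cC$, and a number $\bar R$ such that $K^{-1}\sum_tR_t\le\bar R$ throughout the inner bound. The gap is then at least $R^*-\bar R$. A bound on the mean rate is preserved by taking closed convex hulls.

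\subsection{Proof of Theorem~\ref{thm:binary}}\label{subsec:binary}
\paragraph{The channel.}
Let $q\ge2$ be an integer, and let $W\in\{0,1\}$ with $\Pr(W=1)=\varepsilon=q^{-(2a+1)}$. Choose an integer $B\ge4\varepsilon q^K$ so large that $h_2(2\varepsilon q^K/B)\le\varepsilon$. The input is $X=(S,G)$, with $S\in\{0,\dots,q-1\}^K$ and $G\in\{0,1\}^B$. If $S$ has $j$ zero entries, put $\eta(S)=2\varepsilon q^j$. The outputs are
\[
Y_t=(\tilde S_t,\tilde G),\qquad \tilde S_t=(1-W)S_t,
\]
where $\tilde G$ is an erasure with probability $\eta(S)/B$ and equals $G$ otherwise. Thus a defect sets all $K$ symbols to zero, and the erasures charge the encoder $\eta(S)$ bits for choosing $S$.

\paragraph{An achievable rate.}
Take $S_1,\dots,S_K,G$ uniform, mutually independent and independent of $W$. Use the layers $V_1=G$ and $V_{t+1}=\tilde S_t$, with $P_{t+1}=\{1\}$ and $D_t=\{1,t+1\}$. Then $b_1=0$ and $b_{t+1}=I(\tilde S_t;W)$, so
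\[
\rho_t=H(\tilde S_t|W)+I(G;\tilde G|\tilde S_t)=(1-\varepsilon)\log q+B-\E\eta(S).
\]
Here $\E\eta(S)=2\varepsilon(2-1/q)^K\le2^{K+1}\varepsilon$. By Theorem~\ref{thm:ach}, we may take
\[
R^*=B+\log q-\varepsilon\log q-2^{K+1}\varepsilon .
\]

\paragraph{A bound on $\RGP$.}
We may assume that $X=x(U,W)$, since appending to $U$ the independent RV of Lemma~\ref{lem:sfrl} does not decrease any bound in \eqref{eq:GP}. By the choice of $B$, $H(\tilde G)\le\varepsilon+B-\E\eta(S)$. Hence
\[
I(U;Y_t)\le I(U;\tilde S_t)+H(\tilde G)\le\log q-H(\tilde S_t|U)+\varepsilon+B-\E\eta(S).
\]
For each value $u$, let $s=\Pr(W=1|U=u)$, and let $j$ be the number of zeros in the $S$-part of $x(u,0)$. Then
\[
\frac1K\sum_tH(\tilde S_t|U=u)=\Big(1-\frac jK\Big)h_2(s),\qquad
\E[\eta(S)|U=u]\ge2(1-s)\varepsilon q^j .
\]
Regard $s$ and $j$ as functions of $U$. Since $I(U;W)=H(W)-\E h_2(s)$, every $R$ satisfying \eqref{eq:GP} obeys
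\begin{equation}\label{eq:mean}
\frac1K\sum_tR_t\le B+\log q+\varepsilon-H(W)+\E\Big[\frac jKh_2(s)-2(1-s)\varepsilon q^j\Big].
\end{equation}
Put $\sigma=\varepsilon q^j=q^{j-2a-1}$. Entropy is at most cross-entropy, so
\[
h_2(s)\le s\log(1+1/\sigma)+(1-s)\log(1+\sigma)
\le s\big[1+(2a+1-j)^+\log q\big]+2(1-s)\sigma .
\]
We have $j\le K$, and $j(2a+1-j)\le a(a+1)$ for every integer $j$. The bracket in \eqref{eq:mean} is therefore at most $s[1+K^{-1}a(a+1)\log q]$. As $\E s=\varepsilon$, we may take
\[
\bar R=B+\log q-H(W)+\frac{a(a+1)}K\,\varepsilon\log q+2\varepsilon .
\]

Finally, $H(W)\ge\varepsilon\log(1/\varepsilon)=(2a+1)\varepsilon\log q$, and so
\[
R^*-\bar R=H(W)-\frac{K+a(a+1)}K\,\varepsilon\log q-(2^{K+1}+2)\varepsilon
\ \ge\ \Big(\alpha_K-\frac{2^{K+1}+2}{\log(1/\varepsilon)}\Big)H(W).
\]
Taking $q$ large proves Theorem~\ref{thm:binary}.

\subsection{Proof of Theorem~\ref{thm:det}}\label{subsec:det}
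The outputs of this channel must form a clique in a certain graph. Small subgraphs of the graph are sparse, and this forces every short causal strategy to be nearly nested. A long code avoids the restriction by using translates of a single clique.

\paragraph{The graph.}
Let $F$ be the field with $Q=2^r\ge K$ elements, and fix distinct $\zeta_1,\dots,\zeta_K\in F$. For a positive integer $\kappa$, put $\nu=r\kappa$ and $\Gamma=F^\nu\times F^\kappa$. Write $g[i]$ for the $i$th coordinate of $g\in\Gamma$. Sets $E_{st}\subseteq\Gamma$, $s<t$, define a $K$-partite graph on $[K]\times\Gamma$, in which $(s,g)$ and $(t,g')$ are adjacent when $g+g'\in E_{st}$. Call $(g_1,\dots,g_K)$ a \emph{clique} if the vertices $(t,g_t)$ are pairwise adjacent. Since $F$ has characteristic $2$, adding the same element of $\Gamma$ to every entry of a clique gives a clique. The next lemma is proved in Appendix~\ref{app:graph}.

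\begin{lemma}\label{lem:graph}
For every integer $v\ge2$ there are $\kappa$ and sets $E_{st}$ with the following properties.
\begin{enumerate}
\item[(i)] For all $p_1,\dots,p_K\in F^\nu$ there is a clique in which the first $\nu$ coordinates of $g_t$ are $p_t$, for every $t$.
\item[(ii)] Every set of at most $v$ vertices can be ordered so that each vertex has at most $d=3K^4r\log v$ earlier neighbors in the set.
\end{enumerate}
\end{lemma}
We use it with $v=kKQ^{mk}$. Since $m\le K$, we have $\log v\le2kKr$ and $Kd\le6K^6kr^2$.

\paragraph{The channel.}
The state $W$ is a uniformly random polynomial over $F$ of degree less than $m$, so $H(W)=mr$. Any $j$ of the values $W(\zeta_t)$ are jointly uniform on a set of size $Q^{\min\{j,m\}}$.

An input is $(i,g_1,\dots,g_K)$, where $i\in[\nu]$ and $(g_1,\dots,g_K)$ is a clique. It \emph{fits} the state $w$ if $g_t[i]=w(\zeta_t)$ for all $t$. By Lemma~\ref{lem:graph}(i), we can fix a fitting input $x^*(w)$ for every $w$. In state $w$, the channel first replaces any input that does not fit by $x^*(w)$, and then delivers $Y_t=(i,g_t)$. Let $\omega=\log(\nu|\Gamma|)$ be the logarithm of the size of each output alphabet.

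\paragraph{An achievable rate.}
We send a common message in $\nu$ channel uses. It consists of a permutation $\sigma$ of $[\nu]$ and elements $u_2,\dots,u_\nu\in\Gamma$; put $u_1=0$. Given the states $w_1,\dots,w_\nu$, Lemma~\ref{lem:graph}(i) provides a clique $(g_1,\dots,g_K)$ with
\[
g_t[\sigma(n)]=w_n(\zeta_t)+u_n[\sigma(n)]\qquad\text{for all }t\in[K],\ n\in[\nu].
\]
At time $n$ the encoder sends $(\sigma(n),g_1+u_n,\dots,g_K+u_n)$, which is a valid input and fits $w_n$. Receiver $t$ reads off $\sigma$, learns $g_t$ at time $1$, and so recovers every $u_n$ without error. Since $\log\nu!\ge\nu(\log\nu-2)$ and $\log|\Gamma|=\nu(r+1)$, the rate is
\[
\frac{\log\nu!+(\nu-1)\log|\Gamma|}\nu\ \ge\ \omega-r-3=:R^* .
\]
As in \cite{KS,NMK}, let the common message be the modular sum of the $K$ messages. Each receiver subtracts the messages it knows, so $R^*\one\in\cC$.

\paragraph{A bound for causal strategies on $k$ letters.}
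Let $Z$ be independent of $W^k$, and let $X^k$ be a function of $(Z,W^k)$. Condition on $Z=z$. The outputs are then functions of $W^k$, so the cliques that can be delivered at the $k$ times involve at most $v$ vertices in all. Order these vertices as in Lemma~\ref{lem:graph}(ii).

At each time $n$, this order ranks the $K$ vertices of the delivered clique, and hence ranks the receivers. Let $\Pi$ be the list of these $k$ rankings, so that $H(\Pi|Z=z)\le kK\log K$. For a value $\pi$ of $\Pi$, let $A_{t,n}(\pi)$ consist of $t$ and the receivers ranked before $t$ at time $n$.

Fix $t$, $\pi$ and $y$, and consider the event $\{Y_t^k=y,\Pi=\pi\}$. On this event, the vertex of each $s\in A_{t,n}(\pi)\setminus\{t\}$ at time $n$ is one of at most $d$ earlier neighbors of a known vertex. The index $i$ at time $n$ is also known, and the delivered clique fits $W_n$. Therefore the vector
\[
\big(W_n(\zeta_s):\ n\in[k],\ s\in A_{t,n}(\pi)\big)
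\]
lies in a fixed set of size at most $d^{kK}$. Given $Z=z$ alone, this vector is uniform on a set of size $\prod_nQ^{\min\{|A_{t,n}(\pi)|,m\}}$. It follows that
\[
-\log\Pr(Y_t^k=y,\Pi=\pi|Z=z)\ \ge\ r\sum_n\min\{|A_{t,n}(\pi)|,m\}-kK\log d .
\]
Take expectations, subtract $H(\Pi|Z=z)$, and average over $t$. For each $n$ and $\pi$, the sizes $|A_{t,n}(\pi)|$ run through $1,\dots,K$ as $t$ varies. Also,
\[
\frac1K\sum_{j=1}^K\min\{j,m\}=m-\frac{m(m-1)}{2K}=1+m\gamma_K .
\]
We obtain $(kK)^{-1}\sum_tH(Y_t^k|Z=z)\ge r+\gamma_KH(W)-K\log(Kd)$ for every $z$. Since $H(Y_t^k)\le k\omega$,
\begin{equation}\label{eq:causalbound}
\frac1{kK}\sum_tI(Z;Y_t^k)\le\omega-r-\gamma_KH(W)+K\log(Kd).
\end{equation}

\paragraph{A bound on $\cR_L^{(k)}$.}
Take an $L$-layer scheme for $k$ parallel uses. Let $\beta_t=\sum_{j\in D_t}b_j\ge0$, so that $\rho_t\le k\omega-\beta_t$. If some $\beta_t$ exceeds $kKH(W)$, then
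\[
\frac1{kK}\sum_t\rho_t\le\omega-H(W)\le\omega-r-\gamma_KH(W).
\]
Otherwise, Theorem~\ref{thm:ach} gives a causal strategy on $k$ letters with $\rho_t\le I(Z;Y_t^k)+L[\log(kKH(W)+1)+4]$ for all $t$, and \eqref{eq:causalbound} applies. Since $\log(kz+1)\le k\log(z+1)$ for $z\ge0$, in both cases we may take
\[
\bar R=\omega-r-\gamma_KH(W)+K\log(Kd)+L[\log(KH(W)+1)+4].
\]
Consequently,
\[
\gap\big(\cR_L^{(k)}\big)\ge\gamma_KH(W)-3-K\log(6K^6kr^2)-L[\log(KH(W)+1)+4].
\]
As $H(W)\ge2r\ge2$, this proves Theorem~\ref{thm:det}.

\subsection{Proof of Corollary~\ref{cor:exact}}\label{subsec:cor}
Product distributions show that $\Rnest\subseteq\cR_L^{(k)}$ for $L\ge K$, and that $\Rnest\subseteq\RM^{(k)}\subseteq\cR_3^{(k)}$ for $K=2$. Part (i) now follows from Theorems~\ref{thm:outer} and \ref{thm:binary}, and from Theorem~\ref{thm:det} with $r\to\infty$.

In a nested scheme, $b_j=I(V_j;W|V^{j-1})\le H(W)$. Since $\Cc$ is closed and convex, Lemma~\ref{lem:causal} and Theorems~\ref{thm:ach} and \ref{thm:outer} give
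\[
\gap(\RGP)\le\gap(\Cc)\le\gamma_KH(W)+K[\log(H(W)+1)+4].
\]
For the lower bound in part (ii), use $\RGP\subseteq\cR_1$ and Theorem~\ref{thm:det} with $k=L=1$ and $r=\lfloor h/m\rfloor$.

\section{Conclusions}\label{sec:concl}
For $\mathrm{Class~II}$ channels, we found the smallest multiples of $H(W)$ that bound the gap to capacity for all channel laws. They are $\alpha_K$ for the inner bound of \cite{NMK} and $\gamma_K$ for nested coding, which equal $1/3$ and $1/4$ for two users. No fixed number of further layers or letters reduces $\gamma_K$. These results do not determine the capacity region of a given channel, and they leave open whether an inner bound of a different form can have a smaller worst-case gap.

\appendix
\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
There are finitely many sets and permutations, so by continuity we may assume that every $\lambda_t$ is positive. Put $u=\lambda\cdot\xi$.

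\paragraph{Part (i).}
Let $\theta=1-\alpha_K$ and $v=\max_A\lambda(A)(1-\xi(A))\ge0$. We must show that $u+v\ge\theta$. Singletons give $u+v\ge\lambda_t$ for every $t$, so we may assume that $\mu_t=\lambda_t/\theta<1$ for all $t$. From $a^2\le K<(a+1)^2$ we get $\sum_t\mu_t=1/\theta=a+\phi$ with $0\le\phi<1$.

If $|A|=j\ge1$, the definition of $v$ and the Cauchy--Schwarz inequality give
\[
1\le\xi(A)+\frac v{\lambda(A)}\le\sum_{t\in A}\Big(\xi_t+\frac v{j^2\lambda_t}\Big).
\]
A vector $\beta\in[0,s]^K$ with sum $js$ is $s$ times a convex combination of indicator vectors of $j$-element sets. For every such vector,
\begin{equation}\label{eq:frac}
s\le\sum_t\beta_t\Big(\xi_t+\frac v{j^2\lambda_t}\Big).
\end{equation}

We split $\mu$ into two such vectors. Let $f(c)=\sum_t\min\{\phi,c\mu_t\}$. Then $f(\phi)=\phi(a+\phi)\le(a+1)\phi$. Also $f(1)\ge(a+1)\phi$. To see this, let $i$ be the number of entries with $\mu_t\ge\phi$. The claim is clear if $i>a$, and otherwise $f(1)\ge i\phi+(a+\phi-i)\ge(a+1)\phi$. So we can choose $c\in[\phi,1]$ with $f(c)=(a+1)\phi$. Put
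\[
\beta'_t=\min\{\phi,c\mu_t\},\qquad
\beta_t=\mu_t-\beta'_t=\max\{\mu_t-\phi,(1-c)\mu_t\}.
\]
Then $\beta'\in[0,\phi]^K$ has sum $(a+1)\phi$, and $\beta\in[0,1-\phi]^K$ has sum $a(1-\phi)$. Adding the two instances of \eqref{eq:frac} and multiplying by $\theta$ gives
\[
\theta\le u+v\sum_te_t,\qquad
e_t=\frac{\beta_t}{a^2\mu_t}+\frac{\beta'_t}{(a+1)^2\mu_t}.
\]
The fraction $\beta'_t/\mu_t$ is nonincreasing in $\lambda_t$, so $e_t$ is nondecreasing in $\lambda_t$. By Chebyshev's sum inequality,
\[
\frac1K\sum_te_t\le\sum_t\lambda_te_t
=\theta\Big(\frac{1-\phi}a+\frac\phi{a+1}\Big)
=\frac{(2a+1)\theta-1}{a(a+1)}=\frac1K .
\]
Hence $\theta\le u+v$.

\paragraph{Part (ii).}
We choose $\pi$ at random. Let $J\in\{m-1,m\}$ with $\Pr(J=m)=[K-m(m-1)/2]/m$. By the definition of $m$, this is a probability and $J\le K$. We have
\[
\E J=K(1-\gamma_K),\qquad \E[J(J+1)]=2K .
\]
Choose a uniformly random $J$-element subset $A$ of $[K]$, and place its elements first. Order them by increasing values of independent exponential RVs, where the RV of element $t$ has rate $\lambda_t^2$. Given that distinct $s$ and $t$ lie in $A$, element $t$ precedes $s$ with probability $\lambda_t^2/(\lambda_s^2+\lambda_t^2)$.

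In the sum over $j$ in part (ii), discard the terms with $j>J$, and use $z^+\ge z$ in the others. The expectation of the sum is then at least
\[
\frac{\E J}K(1-u)-\frac{\E[J(J-1)]}{K(K-1)}\sum_t\xi_t\sum_{s\ne t}\frac{\lambda_s\lambda_t^2}{\lambda_s^2+\lambda_t^2}.
\]
Each term of the inner sum is at most $\lambda_t/2$. The expression is therefore at least
\[
\frac{\E J}K-u\,\frac{\E[J(J+1)]}{2K}=1-\gamma_K-u .
\]
Some permutation does at least as well as the average.

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}
We use two standard facts. First, a finite set of vectors can be partitioned into $\tau$ linearly independent sets if each of its subsets $T$ satisfies $|T|\le\tau\rank T$ \cite{Horn}. Second, any $s$ vertices of a binary hypercube span at most $\frac12s\log s$ edges \cite{Hart}. The same bound then holds in a disjoint union of hypercubes.

Put each element of $\Gamma$ in each $E_{st}$ independently with probability $\delta=Q^{-\kappa/K^2}$. We show that both properties hold with probability tending to $1$ as $\kappa\to\infty$, with $K$, $r$ and $v$ fixed.

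\paragraph{Property (i).}
Fix $p_1,\dots,p_K$. For $z\in F^\kappa$ let $g_t(z)=(p_t,\zeta_tz)$. For fixed $s<t$, the sums $g_s(z)+g_t(z)$ are distinct for distinct $z$. Hence the $Q^\kappa$ events that $(g_1(z),\dots,g_K(z))$ is a clique are independent. Each has probability $\delta^{K(K-1)/2}\ge Q^{-\kappa/2}$. By the union bound, property (i) fails with probability at most $Q^{r\kappa K}\exp(-Q^{\kappa/2})$, which tends to $0$.

\paragraph{Property (ii).}
View $\Gamma$ as a vector space over the binary field, and let $E=\bigcup_{s<t}E_{st}$. Elements belong to $E$ independently, each with probability at most $K^2\delta$. Let $\tau=K^2(r+1)+1$, so that $|\Gamma|=\delta^{1-\tau}$ and $\tau\le3K^2r$. There are at most $|\Gamma|^j$ subspaces of dimension $j$, and each has $2^{2^j}$ subsets. The probability that $0\in E$, or that a subspace of some dimension $j\in[v^2]$ contains at least $\tau j$ elements of $E$, is therefore at most
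\[
K^2\delta+\sum_{j=1}^{v^2}|\Gamma|^j\,2^{2^j}(K^2\delta)^{\tau j}
=K^2\delta+\sum_{j=1}^{v^2}2^{2^j}K^{2\tau j}\delta^j ,
\]
which tends to $0$. Outside this event, every $T\subseteq E$ with $|T|\le v^2$ satisfies $|T|\le\tau\rank T$.

Let $S$ be a nonempty set of at most $v$ vertices, and let $\bar S$ be its projection on $\Gamma$. The set $E\cap(\bar S+\bar S)$ has at most $v^2$ elements, so it splits into $\tau$ linearly independent sets. The Cayley graph of $\Gamma$ generated by a linearly independent set is a disjoint union of hypercubes. Hence at most $\frac\tau2|S|\log v$ pairs $\{g,g'\}\subseteq\bar S$ have $g+g'\in E$. Since $0\notin E$, every edge inside $S$ projects to such a pair, and each pair accounts for at most $K^2$ edges. So some vertex of $S$ has at most $K^2\tau\log v\le d$ neighbors in $S$. Place it last, and order the remaining vertices recursively.

\end{document}
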